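# Networked Conic Blackwell Algorithm: Cooperative Online Learning under Adversarial Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning by a network of agents. At each period an adversary activates one agent, and only that agent and its neighbors see the loss. Cesa-Bianchi, Cesari and Monteleoni placed the optimal regret between $\sqrt{\alpha T}$ and $\sqrt{\bar\chi T}$, where $\alpha$ and $\bar\chi$ are the independence and clique cover numbers of the network. We show that neither parameter is the right one, and that the answer depends on the geometry.

Our starting point is a networked version of the Conic Blackwell Algorithm. It sends one vector per period, has no step size, tolerates arbitrary delays, and has regret $O(\sqrt{\vartheta T})$ on every compact convex set, where $\vartheta$ is the Lovász number. When only losses are shared, we determine the minimax regret of two basic problems for every graph, with the sharp asymptotic constant. It is $\sqrt{\vartheta T}$ for unconstrained Euclidean linear optimization. It is $\sqrt{\bar\chi_fT\ln(n)/2}$ for a large number $n$ of experts, where $\bar\chi_f$ is the fractional clique cover number.

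## 1 Introduction

Consider $N$ agents on the vertices of an undirected graph $G$. At period $t$, an adversary activates an agent $a_t$, which chooses a decision $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^n$. A loss vector $f_t$ is then revealed to $a_t$ and to its neighbors. The agents want to minimize the *network regret*

$$R_T=\sum_{t=1}^T\langle f_t,x_t\rangle-\min_{x\in\mathcal X}\sum_{t=1}^T\langle f_t,x\rangle. \tag{1}$$

This model is due to Cesa-Bianchi, Cesari and Monteleoni [6]. It describes, for instance, servers or sensors that answer requests in turn and report only to nearby nodes. The optimal regret is of order $\sqrt T$ on a complete graph and $\sqrt{NT}$ on a graph with no edges. We ask what it is on the graphs in between.

**Independent sets and clique covers.** When activations are i.i.d., the optimal rate is $\sqrt{\alpha T}$, and it is attained by letting each agent run mirror descent on all the losses it sees [6]. When activations are adversarial, the same method can have linear regret. The remedy in [6] is to partition the agents into $\bar\chi$ cliques and to discard all information that crosses the partition. This gives regret $O(\sqrt{\bar\chi T})$.

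To our knowledge, these have remained the best lower and upper bounds. They are far apart: for almost every graph, $\alpha$ is of order $\log N$ and $\bar\chi$ is of order $N/\log N$. On a typical network, they do not tell us whether cooperation is almost perfect or almost useless.

**Conic Blackwell algorithms.** Our approach comes from the algorithms CBA and CBA$^+$, which Grand-Clément and Kroer [12] designed for saddle-point problems, building on [1, 3]; see also [11]. They lift $\mathcal X$ to a cone and use two facts. Each new payoff vector is orthogonal to the vector from which the decision was read. Moreover, elements of the polar cone can be removed from the aggregate payoff without weakening the regret guarantee. The regret bound then follows from Pythagoras' theorem.

These facts suit a network. Orthogonality is a condition that each agent can enforce alone, and there is no step size on which the agents must agree.

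**Our contributions.** We obtain three results, each valid for every graph.

1. We introduce the Networked Conic Blackwell Algorithm (NCBA), in which the active agent sends a lifted payoff in $\mathbb R^{n+1}$ in place of the loss. On any compact convex set of radius $\kappa$, its regret is at most $2\kappa(\vartheta\sum_t\|f_t\|_2^2)^{1/2}$ (Theorem 3.1). On almost every graph, this lowers the graph parameter from order $N/\log N$ to order $\sqrt N$. The algorithm needs no clock and no bound on the losses, and it adapts to unknown delays.

2. When only losses are shared, the same analysis gives regret $\sqrt{\vartheta T}$ for unconstrained Euclidean decisions. We prove a matching lower bound (Theorem 4.1). It also applies to constrained decisions, so the rate $\sqrt{\alpha T}$ is unattainable in the model of [6], even on an interval.

3. For $n$ experts, in the model of [6], the minimax regret is $(1-o(1))\sqrt{\bar\chi_fT\ln(n)/2}$ as $T$ and then $n$ grow (Theorem 4.2). Thus $\bar\chi_f$ is the best graph parameter for a bound that covers all geometries, as the bound of [6] does.

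Both lower bounds are non-asymptotic. They hold even if the agents know the order of activations in advance. Appendix A compares our methods with earlier work.

## 2 Network setup and Blackwell approachability

The agents are $1,\dots,N$. We write $a\approx b$ if $a=b$ or if $a$ and $b$ are adjacent. The norm $\|\cdot\|$ is Euclidean. Period $t$ has three steps:

1. The adversary activates $a_t$.
2. Agent $a_t$ chooses $x_t$ and observes $f_t$.
3. Agent $a_t$ sends one message to its neighbors. All other agents stay silent.

Under *loss sharing*, which is the model of [6], the message is $f_t$. A strategy then makes $x_t$ a measurable function of $t$, of $a_t$, and of the triples $(s,a_s,f_s)$ with $s<t$ and $a_s\approx a_t$. It may depend on $G$ and $T$.

The *minimax regret* is the infimum over strategies of the supremum over sequences $(a_t,f_t)_{t\le T}$. Randomization, even shared, does not lower it. Indeed, the losses are linear, so each decision can be replaced by its mean.

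**Graph parameters.** Let $\omega$ be the size of a largest clique. Let $q$ be the number of cliques, counting the empty one. Then

$$2^\omega\le q\le\min\{2^N,(N+1)^\omega\}.$$

By linear programming duality, the fractional clique cover number is

$$\bar\chi_f=\min_{\lambda\ge0}\Big\{\sum_K\lambda_K:\ \sum_{K\ni a}\lambda_K=1\ \ \forall a\Big\}=\max_{p\ge0}\Big\{\sum_ap_a:\ \sum_{a\in K}p_a\le1\ \ \forall K\Big\}, \tag{2}$$

where $K$ ranges over cliques. The covering constraints can be written as equalities because subsets of cliques are cliques. Taking $p_a=1/\omega$ shows that $N\le\omega\bar\chi_f$.

The Lovász number satisfies $\alpha\le\vartheta\le\bar\chi_f\le\bar\chi$. We use two of its descriptions.

**Theorem 2.1** (Theorems 3 and 5 in [19]).

*(i) $\vartheta$ is the minimum of the largest eigenvalue of $A$, over symmetric matrices $A$ with $A_{ab}=1$ whenever $a=b$ or $a,b$ are non-adjacent.*

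*(ii) $\vartheta$ is the maximum of $\sum_a\langle d,c_a\rangle^2$, over unit vectors $d,c_1,\dots,c_N$ with $c_a\perp c_b$ whenever $a,b$ are adjacent.*

Let $A$ be optimal in (i), let $J$ be the all-ones matrix, and set $W=I+(J-A)/\vartheta$. Then

$$W_{aa}=1,\qquad W_{ab}=0\ \text{ unless }a\approx b,\qquad W\succeq J/\vartheta. \tag{3}$$

In particular $W$ is positive semidefinite, so $|W_{ab}|\le1$.

**Blackwell approachability.** Let $\mathcal X$ be compact and convex, with $\kappa=\max_{x\in\mathcal X}\|x\|>0$. As in [1, 12], define the closed convex cone $\mathcal C=\operatorname{cone}(\{\kappa\}\times\mathcal X)$, its polar $\mathcal C^\circ=\{w:\langle w,u\rangle\le0\ \forall u\in\mathcal C\}$, and the payoff

$$v_t=\big(\langle f_t,x_t\rangle/\kappa,\,-f_t\big)\in\mathbb R^{n+1}.$$

The regret against $x$ equals $\langle\sum_tv_t,(\kappa,x)\rangle$. It is therefore small whenever the total payoff is close to $\mathcal C^\circ$.

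A point $u=(\tilde u,\hat u)\in\mathcal C$ encodes the decision $\mathsf{DECODE}(u)=(\kappa/\tilde u)\hat u\in\mathcal X$. We let $\mathsf{DECODE}(0)$ be any fixed point of $\mathcal X$. Playing $\mathsf{DECODE}(u)$ forces $\langle u,v_t\rangle=0$, whatever the loss.

## 3 Networked Conic Blackwell Algorithm

Each agent stores one vector, a weighted sum of the messages it has received. When activated, it reads its decision from the projection of this vector onto $\mathcal C$.

---

**Algorithm 1: Networked Conic Blackwell Algorithm (NCBA), at agent $a$**

1. **Input:** the set $\mathcal X$ and row $a$ of the matrix $W$ in (3).
2. **Initialization:** $z=0\in\mathbb R^{n+1}$.
3. **When activated:**
   - Compute $u=\pi_{\mathcal C}(z)$ and $w=z-u$.
   - Play $x=\mathsf{DECODE}(u)$, observe $f$, and set $v=(\langle f,x\rangle/\kappa,-f)$.
   - Set $m=v-\dfrac{\max\{\langle v,w\rangle,0\}}{\|w\|^2}\,w$, with $m=v$ if $w=0$.
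   - Update $z\leftarrow z+m$ and send $m$ to the neighbors.
4. **When a message $m$ arrives from $b$:** update $z\leftarrow z+W_{ab}\,m$.

---

The algorithm differs from CBA$^+$ in two ways.

The first is the weighting by $W$. Let $U_a$ be the sum of the messages created by agent $a$. The analysis uses the potential $\sum_{a,b}W_{ab}\langle U_a,U_b\rangle$. In general no agent can evaluate this potential. However, its gradient in $U_a$ involves only $a$ and its neighbors, and without delays it is twice the vector that $a$ stores. Each agent can therefore apply Blackwell's forcing step to a potential shared by the whole network. The weights may be negative.

The second is the way the polar cone is used. CBA$^+$ removes the entire polar component $w$ from its aggregate. In a network, $w$ can be long, and with delays several agents could remove the same component. NCBA removes only the part of the new payoff that points along $w$. This ensures $\langle z,m\rangle\le0$ and $\|m\|\le\|v\|$.

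We allow messages to be delayed, reordered or lost. Let $D_t$ be the set of periods $s<t$ with $a_s\approx a_t$ whose message has not reached $a_t$ when it chooses $x_t$. The agents do not need to know these sets. The next theorem is proved in Appendix B.

**Theorem 3.1.** *For every graph, every sequence of activations and losses, every pattern of delays and every $T$, NCBA satisfies*

$$R_T\le2\kappa\sqrt{\vartheta\sum_{t=1}^T\Big(\|f_t\|^2+2\sum_{s\in D_t}\|f_s\|\,\|f_t\|\Big)}.$$

*In particular, without delays, $R_T\le2\kappa L\sqrt{\vartheta T}$, where $L=\max_{t\le T}\|f_t\|$.*

The theorem covers convex losses, with $f_t$ a subgradient at $x_t$. The constant $2$ cannot be lowered: already for one agent on an interval, no algorithm satisfies a bound of this form with a smaller constant [13, Theorem 5.3].

The complete graph, where $W=J$ and $\vartheta=1$, is also of interest. This is the multi-agent delayed setting of Hsieh et al. [14]. Up to a constant, Theorem 3.1 gives the bound that their method attains with a step size chosen in hindsight. Their decentralized adaptive rule uses bounds on the losses and on the delays, while NCBA uses neither.

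### 3.1 Efficient implementations of NCBA

**The weights.** The matrix $W$ depends only on the graph and is found once, by semidefinite programming. An exact solution is not needed. If a matrix satisfies (3) with some $\vartheta'$ in place of $\vartheta$, then Theorem 3.1 holds with $\vartheta'$. For example, a partition into $k$ cliques gives a block matrix of ones with $\vartheta'=k$. Finding the best such partition is NP-hard.

**The projection.** An activation costs one projection onto $\mathcal C$. This takes $O(n)$ operations for a Euclidean ball, and $O(n\log n)$ for the simplex and the $\ell_1$ and $\ell_\infty$ balls [12]. Receiving a message costs $O(n)$ operations.

## 4 Minimax regret under loss sharing

We now return to the model in which the message is the loss itself and there are no delays.

### 4.1 Euclidean losses

Let $\mathcal R^{\rm euc}_T(G,n)$ be the minimax regret when $\|f_t\|\le1$, the comparator in (1) ranges over the unit ball, and decisions may lie anywhere in $\mathbb R^n$. Define $\gamma_n=(\mathbb E\|X\|)^2/n$ for a standard Gaussian vector $X\in\mathbb R^n$. Then $\gamma_n\ge\max\{2/\pi,\,1-1/n\}$.

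**Theorem 4.1.** *For every graph, every $n\ge1$ and every $T\ge N$,*

$$\gamma_n\Big(1-\frac NT\Big)\sqrt{\vartheta T}\ \le\ \mathcal R^{\rm euc}_T(G,n)\ \le\ \sqrt{\vartheta T}.$$

*The lower bound also holds when decisions must lie in the unit ball.*

The proof is in Appendix C. The upper bound uses the potential of NCBA, with a tuned step size in place of the lifted coordinate.

For the lower bound, Theorem 2.1(ii) supplies correlated Gaussian losses. Each loss is independent of everything that the active agent has seen. Yet all the losses lean toward one common direction.

On the unit ball with $T\ge2N$, the guarantee of NCBA is thus within a constant factor of a lower bound for all loss-sharing strategies. This includes strategies that know the horizon and the scale of the losses.

### 4.2 Prediction with expert advice

Let $\mathcal R^{\rm exp}_T(G,n)$ be the minimax regret when $\mathcal X$ is the simplex $\Delta(n)$ and $f_t\in[0,1]^n$. For one agent it is asymptotic to $\sqrt{T\ln(n)/2}$ [7]. After Theorem 4.1, one might expect a network to cost a further factor $\sqrt\vartheta$. The true factor is larger.

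**Theorem 4.2.** *For every graph, every $n\ge2$ and every $T\ge2\bar\chi_f\ln n$,*

$$1-\frac{2\bar\chi_f\ln n}{3T}-6\sqrt{\frac{\ln q}{\ln n}}\ \le\ \frac{\mathcal R^{\rm exp}_T(G,n)}{\sqrt{\bar\chi_fT\ln(n)/2}}\ \le\ 1.$$

The proof is in Appendix D. The upper bound averages copies of Hedge over a fractional clique cover.

For the lower bound, we plant an expert that performs well at every agent. To hide it from agent $a$, we add many decoys that perform well at the earlier neighbors of $a$ but have no advantage at $a$. Each of those neighbors could profit from the decoys, so we hide the decoys in turn behind a larger population.

After several steps, a decoy performs well only at agents adjacent to all the agents already involved. The recursion therefore runs along cliques. The constraint $\sum_{a\in K}p_a\le1$ in (2) is what bounds the number of experts it needs.

### 4.3 Comparing the graph parameters

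The table uses [17, 18, 19]. The last row holds with high probability.

| Network | $\alpha$ | $\vartheta$ | $\bar\chi_f$ | $\bar\chi$ |
|---|---|---|---|---|
| 5-cycle | $2$ | $\sqrt5$ | $5/2$ | $3$ |
| Complement of the Kneser graph $KG(3k,k)$ | $3$ | $3$ | $3$ | $k+2$ |
| Random graph $G(N,1/2)$ | $\Theta(\log N)$ | $\Theta(\sqrt N)$ | $\Theta(N/\log N)$ | $\Theta(N/\log N)$ |

The second row shows that the upper bound of [6] can be loose by an unbounded factor. The third shows that its lower bound can be loose by a power of $N$.

On a random graph, the network multiplies the single-agent regret by order $N^{1/4}$ in Theorem 4.1, and by order $\sqrt{N/\log N}$ in Theorem 4.2. There $\ln q=O(\log^2N)$, so the second rate already holds with quasi-polynomially many experts.

## 5 Conclusion

We have determined the graph parameter that governs cooperative learning under adversarial activations in two basic settings. It is $\vartheta$ for unconstrained Euclidean decisions and $\bar\chi_f$ for many experts. By exchanging lifted payoffs, NCBA carries the $\vartheta$ bound to all compact convex sets, with no tuning and under arbitrary delays.

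Two questions remain open. Under loss sharing with decisions confined to a Euclidean ball, or with few experts, we only place the parameter between $\vartheta$ and $\bar\chi_f$. When the active agent may send arbitrary messages, we only place the Euclidean parameter between $\alpha$ and $\vartheta$. In particular, we do not claim that NCBA is optimal among all message-passing algorithms.

## A Comparison to earlier work

**The algorithm.** The lifting, the forcing step and the removal of polar components come from [1, 11, 12]. Removing only the component of an update along a normal direction is a device from Cutkosky's constraint reduction [9], which we apply on the cone. Coupling learners through a positive semidefinite matrix is familiar from multitask learning [5]. There the matrix expresses similarity between tasks. Here its zero pattern expresses who can hear whom, and optimizing it produces $\vartheta$.

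**Delays.** Adaptive step sizes under delays are studied in [14, 16, 20]. Flaspohler et al. [10] observed that regret matching needs no tuning under delays, for one learner on the simplex. The complete-graph case of Theorem 3.1 extends this observation to general compact convex sets and to agents with different information.

**Other protocols.** In [2], the active agent may first query its neighbors. Inactive agents then act as relays, so those bounds are not comparable with the bounds of [6] or with ours.

**The minimax bounds.** Lemma C.1 is a standard estimate from Gaussian rounding; see [4]. The use of fractional covers in the upper bound of Theorem 4.2 parallels Janson's use of them for dependent sums [15]. We have not seen the clique-indexed decoys of Appendix D elsewhere.

## B Proof of Theorem 3.1

**Notation and classical facts.** We write $z_t,u_t,w_t,v_t,m_t$ for the vectors used by $a_t$ at period $t$, with $z_t$ taken before the update. Thus

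$$z_t=\sum_{s<t,\ s\notin D_t}W_{a_ta_s}m_s. \tag{4}$$

By Moreau's decomposition theorem, $w_t=z_t-\pi_{\mathcal C}(z_t)$ belongs to $\mathcal C^\circ$ and is orthogonal to $u_t$.

The first lemma collects the properties of one message.

**Lemma B.1.** *For every $t$, we have $v_t-m_t\in\mathcal C^\circ$, $\ \|m_t\|\le\sqrt2\,\|f_t\|$, and $\langle z_t,m_t\rangle\le0$.*

*Proof.* The vector $v_t-m_t$ is a nonnegative multiple of $w_t\in\mathcal C^\circ$, which gives the first claim.

The vector $m_t$ is either $v_t$ or the orthogonal projection of $v_t$ onto $w_t^\perp$. Hence

$$\|m_t\|^2\le\|v_t\|^2=\langle f_t,x_t\rangle^2/\kappa^2+\|f_t\|^2\le2\|f_t\|^2.$$

For the last claim, $u_t$ is a nonnegative multiple of $(\kappa,x_t)$, and $\langle(\kappa,x_t),v_t\rangle=0$. Since also $u_t\perp w_t$, we get $\langle u_t,m_t\rangle=0$. Therefore

$$\langle z_t,m_t\rangle=\langle w_t,m_t\rangle=\min\{\langle w_t,v_t\rangle,0\}\le0.\qquad\square$$

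The second lemma replaces Pythagoras' theorem.

**Lemma B.2.** *Let $m_1,\dots,m_T$ be arbitrary vectors, and define $z_t$ by (4). Then*

$$\frac1\vartheta\Big\|\sum_{t=1}^Tm_t\Big\|^2\le\sum_{t=1}^T\Big(\|m_t\|^2+2\langle z_t,m_t\rangle+2\sum_{s\in D_t}\|m_s\|\,\|m_t\|\Big).$$

*Proof.* Let $U_a=\sum_{t:a_t=a}m_t$. Both $W-J/\vartheta$ and the Gram matrix of the $U_a$ are positive semidefinite, so their trace inner product is nonnegative. This gives

$$\frac1\vartheta\Big\|\sum_tm_t\Big\|^2\le\sum_{a,b}W_{ab}\langle U_a,U_b\rangle=\sum_t\|m_t\|^2+2\sum_t\sum_{s<t}W_{a_ta_s}\langle m_s,m_t\rangle.$$

In the inner sum, the terms with $s\notin D_t$ add up to $\langle z_t,m_t\rangle$. Each remaining term is at most $\|m_s\|\|m_t\|$, because $|W_{ab}|\le1$. $\square$

*Proof of Theorem 3.1.* Fix $x\in\mathcal X$. Since $(\kappa,x)\in\mathcal C$ and $v_t-m_t\in\mathcal C^\circ$,

$$\sum_t\langle f_t,x_t-x\rangle=\Big\langle\sum_tv_t,(\kappa,x)\Big\rangle\le\Big\langle\sum_tm_t,(\kappa,x)\Big\rangle\le\sqrt2\,\kappa\Big\|\sum_tm_t\Big\|.$$

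Lemmas B.1 and B.2 give

$$\Big\|\sum_tm_t\Big\|^2\le2\vartheta\sum_t\Big(\|f_t\|^2+2\sum_{s\in D_t}\|f_s\|\,\|f_t\|\Big).$$

Combining the two displays proves the theorem. $\square$

## C Proof of Theorem 4.1

### C.1 The upper bound

Set $m_t=-f_t$ and $D_t=\emptyset$. Play $x_t=\eta z_t$, with $z_t$ given by (4) and $\eta=\sqrt{\vartheta/T}$. By (3), this uses only the losses that $a_t$ has seen.

Let $F=\|\sum_tf_t\|$. Lemma B.2 gives

$$\sum_t\langle f_t,x_t\rangle=-\eta\sum_t\langle z_t,m_t\rangle\le\frac\eta2\Big(T-\frac{F^2}\vartheta\Big).$$

The best point of the unit ball has total loss $-F$. Therefore

$$R_T\le\frac{\eta T}2+F-\frac{\eta F^2}{2\vartheta}\le\frac{\eta T}2+\frac\vartheta{2\eta}=\sqrt{\vartheta T}.$$

### C.2 The lower bound

**Lemma C.1.** *Let $X,Y$ be jointly Gaussian standard vectors in $\mathbb R^n$ with $\mathbb E[XY^\top]=\rho I$, where $0\le\rho\le1$. Then*

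$$\mathbb E\Big\langle\frac X{\|X\|},\frac Y{\|Y\|}\Big\rangle\ge\gamma_n\rho.$$

*Moreover, $\gamma_n\ge\max\{2/\pi,1-1/n\}$.*

*Proof.* Let $\phi(x)=x/\|x\|$, and let $\phi_j$ be its Hermite component of degree $j$. The expectation equals $\sum_{j\ge0}\rho^j\,\mathbb E\|\phi_j(X)\|^2$, and every term is nonnegative.

By rotational symmetry, $\mathbb E[\phi(X)X^\top]=(\mathbb E\|X\|/n)I$. Thus $\phi_1(x)=(\mathbb E\|X\|/n)x$, and the term $j=1$ equals $\gamma_n\rho$.

The inequality $\|X\|\ge\|X\|_1/\sqrt n$ gives $\gamma_n\ge2/\pi$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|X\|\le1$, which means $\gamma_n\ge1-1/n$. $\square$

Fix a strategy whose worst-case regret $B$ is finite. We first note that its decisions are bounded, so the expectations below exist. Given any history, the adversary can take $f_t$ to be a unit vector in the direction of $x_t$, followed by zero losses. Comparing with $x=0$ gives $\|x_t\|\le B+\sum_{s<t}\|x_s\|$, and boundedness follows by induction.

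**The activations.** Take optimal vectors $d,c_1,\dots,c_N$ in Theorem 2.1(ii). After changing signs, assume that $\rho_a=\langle d,c_a\rangle\ge0$.

Activate agent $a$ exactly $k_a=\lfloor T\rho_a^2/\vartheta\rfloor$ times, in any fixed order. Since $\sum_a\rho_a^2=\vartheta$, this uses between $T-N$ and $T$ periods. The remaining periods have zero loss and are ignored below.

**The losses.** For each $a$ with $k_a\ge1$, add a new space $H_a$ of dimension $k_a-1$. These spaces are orthogonal to each other and to $d,c_1,\dots,c_N$.

Choose an orthonormal basis of $\mathbb Rc_a\oplus H_a$ in which all coordinates of $c_a$ equal $1/\sqrt{k_a}$. Assign its vectors to the $k_a$ periods of agent $a$, and call $e_t$ the vector of period $t$. Then

$$e_s\perp e_t\ \text{ if }s\ne t\text{ and }a_s\approx a_t,\qquad\quad\langle d,e_t\rangle=\frac{\rho_{a_t}}{\sqrt{k_{a_t}}}\ge\sqrt{\frac\vartheta T}. \tag{5}$$

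Let $\Gamma$ be a matrix with $n$ rows and independent standard Gaussian entries, acting on the enlarged space. Set

$$f_t=\frac{\Gamma e_t}{\|\Gamma e_t\|},\qquad x^*=-\frac{\Gamma d}{\|\Gamma d\|}.$$

**The regret.** By (5), the Gaussian vector $\Gamma e_t$ is uncorrelated with the family $(\Gamma e_s)_{s<t,\ a_s\approx a_t}$. It is therefore independent of that whole family, and hence of $x_t$. Since $\mathbb Ef_t=0$, we have $\mathbb E\langle f_t,x_t\rangle=0$.

Lemma C.1 and (5) give $-\mathbb E\langle f_t,x^*\rangle\ge\gamma_n\sqrt{\vartheta/T}$. Summing over at least $T-N$ periods,

$$B\ge\mathbb ER_T\ge\gamma_n(T-N)\sqrt{\vartheta/T}.\qquad\square$$

## D Proof of Theorem 4.2

In this appendix we write $\chi=\bar\chi_f$.

### D.1 The upper bound

Let $\lambda$ be optimal in (2). Each clique $K$ runs Hedge with step size $\eta$ on the $T_K$ periods with $a_t\in K$. Every member of $K$ sees all these losses, so it can compute the current decision $x_t^K$ of this copy. The active agent plays

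$$x_t=\sum_{K\ni a_t}\lambda_Kx_t^K\in\Delta(n).$$

For losses in $[0,1]^n$, copy $K$ has regret at most $\ln(n)/\eta+\eta T_K/8$ against every expert [8, Theorem 2.2]. The network regret against an expert is the $\lambda$-weighted sum of these regrets, and $\sum_K\lambda_KT_K=T$. Therefore

$$R_T\le\frac{\chi\ln n}\eta+\frac{\eta T}8.$$

Choosing $\eta=\sqrt{8\chi\ln(n)/T}$ gives $\sqrt{\chi T\ln(n)/2}$.

### D.2 The hard instance

We start with a tail estimate.

**Lemma D.1.** *Let $S$ be a sum of $k\ge0$ independent uniform signs, and let $\beta\ge0$. Then*

$$\mathbb P\big(S\ge k\tanh\beta-\sqrt{2k}\big)\ge\exp\Big(-\big(\beta\sqrt{k/2}+1\big)^2\Big).$$

*Proof.* The case $k=0$ is clear. Otherwise, consider the law with density $e^{\beta S}/\cosh^k\beta$. Under it, $S$ has mean $k\tanh\beta$ and variance at most $k$. By Chebyshev's inequality, this law gives probability at least $1/2$ to the event $|S-k\tanh\beta|\le\sqrt{2k}$.

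Since

$$\beta\tanh\beta-\ln\cosh\beta=\int_0^\beta\frac{r}{\cosh^2r}\,dr\le\frac{\beta^2}2,$$

the density is at most $\exp(k\beta^2/2+\beta\sqrt{2k})$ on this event. The uniform probability of the event is thus at least $\frac12\exp(-k\beta^2/2-\beta\sqrt{2k})$. The claim follows because $1/2\ge e^{-1}$. $\square$

**Parameters.** Set

$$\ell=\sqrt{\ln q},\qquad y=\sqrt{\ln n}-3\ell,\qquad\beta=y\sqrt{2\chi/T}.$$

If $y\le0$, the claimed lower bound is negative and there is nothing to prove. Assume that $y>0$. The condition on $T$ gives $\beta\le1$. From $q\ge2^\omega\ge2$ we obtain

$$\ell\ge0.83,\qquad\sqrt\omega\le1.202\,\ell. \tag{6}$$

**The activations.** Let $p$ be optimal in (2). Choose integers $k_a\ge0$ with $\sum_ak_a=T$ and $k_a\le Tp_a/\chi+1$. Agent $1$ is active for the first $k_1$ periods, agent $2$ for the next $k_2$, and so on. We call the periods of agent $a$ *block $a$*.

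Let $E_a$ be the set of sequences in $\{-1,1\}^{k_a}$ whose sum is at least $k_a\tanh\beta-\sqrt{2k_a}$. Let $1/\Lambda_a$ be its uniform probability. For each clique $K$, define

$$\Lambda(K)=\prod_{a\in K}\Lambda_a,\qquad\mathcal A(K)=\{a:\ a<b\text{ and }a\text{ is adjacent to }b,\text{ for all }b\in K\}.$$

In particular, $\Lambda(\emptyset)=1$ and $\mathcal A(\emptyset)$ contains every agent. Let $Z=\sum_K\Lambda(K)$.

**The losses.** The loss of expert $i$ at period $t$ is $f_{t,i}=(1-\sigma_{t,i})/2$, where $\sigma_{t,i}\in\{-1,1\}$. The $n$ experts are generated independently, as follows.

1. The expert draws a hidden *type*, equal to the clique $K$ with probability $\Lambda(K)/Z$.
2. Given the type, its blocks of signs are independent. Block $a$ is uniform on $E_a$ if $a\in\mathcal A(K)$, and uniform on $\{-1,1\}^{k_a}$ otherwise.

For these losses,

$$2R_T=\max_i\sum_t\sigma_{t,i}-\sum_t\langle\sigma_t,x_t\rangle. \tag{7}$$

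We bound the two terms in turn.

### D.3 The gain of the agents

**Lemma D.2.** *Every loss-sharing strategy satisfies $\mathbb E\sum_t\langle\sigma_t,x_t\rangle\le\sqrt{NT}$.*

*Proof.* Fix a period $t$ in block $a$, and let $r$ be the number of later periods in this block. Let $B_a$ be the set of neighbors $b$ of $a$ with $b<a$. For each expert, agent $a$ has seen the blocks in $B_a$ and the part of block $a$ before period $t$. We call these signs the *view* of the expert.

Fix an expert $i$ and a view of positive probability. Under type $K$, the density of the blocks in $B_a$ with respect to the uniform law is

$$L_K=\prod_{b\in\mathcal A(K)\cap B_a}\Lambda_b\,\mathbf 1\{\text{block }b\text{ lies in }E_b\}.$$

Let $h_\pm$ be the uniform probability of $E_a$, given the observed part of block $a$ and given that the next sign is $\pm1$. Define

$$M_1=\sum_{K:\,a\in\mathcal A(K)}\Lambda(K)\Lambda_aL_K,\qquad M_0=\sum_{K:\,a\notin\mathcal A(K)}\Lambda(K)L_K.$$

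The joint density of the view and of $\sigma_{t,i}=\pm1$, with respect to the uniform law, is $(M_1h_\pm+M_0)/Z$.

We claim that $M_1\le M_0$. Suppose that $a\in\mathcal A(K)$. Then $a\notin K$, and $K'=K\cup\{a\}$ is a clique with

$$\mathcal A(K')=\mathcal A(K)\cap B_a.$$

It follows that $a\notin\mathcal A(K')$, that $L_{K'}=L_K$, and that $\Lambda(K')=\Lambda(K)\Lambda_a$. The injective map $K\mapsto K'$ therefore sends each term of $M_1$ to an equal term of $M_0$. This proves the claim. Since the view has positive probability, it also shows that $M_0>0$.

The set $E_a$ is defined by a threshold on the number of positive signs. Hence $h_+-h_-$ is the probability that a $\operatorname{Binomial}(r,1/2)$ variable takes one particular value. This probability is at most $1/\sqrt{r+1}$. We obtain

$$\mathbb E[\sigma_{t,i}\mid\text{view of }i]=\frac{M_1(h_+-h_-)}{M_1(h_++h_-)+2M_0}\le\frac1{2\sqrt{r+1}}.$$

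The experts are independent, so conditioning on the views of all experts does not change this mean. The decision $x_t\in\Delta(n)$ is a function of those views. Therefore $\mathbb E\langle\sigma_t,x_t\rangle\le1/(2\sqrt{r+1})$.

The sum of these bounds over block $a$ is at most $\sqrt{k_a}$. Finally, $\sum_a\sqrt{k_a}\le\sqrt{NT}$ by the Cauchy–Schwarz inequality. $\square$

### D.4 The gain of the best expert

**Lemma D.3.** *We have $n/Z\ge y$.*

*Proof.* Since $\sqrt{k_a}\le\sqrt{Tp_a/\chi}+1$ and $\beta\le1$, Lemma D.1 gives

$$\ln\Lambda_a\le\big(\beta\sqrt{k_a/2}+1\big)^2\le\big(y\sqrt{p_a}+2\big)^2.$$

Let $K$ be a clique. We use the triangle inequality in $\mathbb R^K$, the constraint $\sum_{a\in K}p_a\le1$, and (6), to get

$$\ln\Lambda(K)\le\big(y+2\sqrt\omega\big)^2\le(y+2.41\,\ell)^2.$$

There are $q=e^{\ell^2}$ cliques, and $\ln n=(y+3\ell)^2$. Consequently,

$$\ln\frac nZ\ge(y+3\ell)^2-\ell^2-(y+2.41\,\ell)^2\ge1.18\,\ell y\ge0.97\,y\ge\ln y.\qquad\square$$

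**Lemma D.4.** *We have*

$$\mathbb E\max_i\sum_t\sigma_{t,i}\ge T\tanh\beta-e^{-y}T\beta-\sqrt{2NT}.$$

*Proof.* Let $\pi$ be the probability that some expert has type $\emptyset$. By Lemma D.3,

$$\pi=1-(1-1/Z)^n\ge1-e^{-y}.$$

Each block $a$ of such an expert lies in $E_a$, so its signs add up to at least $T\tanh\beta-\sqrt{2NT}$.

If no expert has type $\emptyset$, we use expert $1$. Given the types, each of its block sums is a sum of uniform signs, possibly conditioned to be at least a threshold. Each therefore has nonnegative mean.

The expected maximum is thus at least $\pi(T\tanh\beta-\sqrt{2NT})$. The claim follows from $1-e^{-y}\le\pi\le1$ and $\tanh\beta\le\beta$. $\square$

*Proof of the lower bound in Theorem 4.2.* We insert Lemmas D.2 and D.4 into (7). We then use $T\beta=y\sqrt{2\chi T}$, $\tanh\beta\ge\beta-\beta^3/3$ and $N\le\omega\chi$. For every strategy, this gives

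$$\mathbb ER_T\ge\sqrt{\frac{\chi T}2}\left(y-\frac{y\beta^2}3-ye^{-y}-\Big(1+\frac1{\sqrt2}\Big)\sqrt\omega\right).$$

By (6), we have $ye^{-y}\le1/e\le0.45\,\ell$ and $(1+1/\sqrt2)\sqrt\omega\le2.06\,\ell$. Moreover, $y=\sqrt{\ln n}-3\ell$ and $\beta^2\le2\chi\ln(n)/T$. Therefore

$$\mathbb ER_T\ge\sqrt{\frac{\chi T}2}\left(\sqrt{\ln n}\,\Big(1-\frac{2\chi\ln n}{3T}\Big)-6\sqrt{\ln q}\right).$$

The worst-case regret of the strategy is at least this expectation. Dividing by $\sqrt{\chi T\ln(n)/2}$ completes the proof. $\square$
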